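# Approximate infeasibility certificates for Lyapunov and Riccati inequalities: sharp bounds for real perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality proof of the KYP lemma converts an exact dual solution into a frequency at which the frequency-domain inequality fails. We determine how much of this conclusion survives when the dual solution has a residual. Equivalently, we bound the smallest norm of a solution of the KYP inequality, for data of norm at most one, when the inequality remains feasible under all *real* perturbations of the system matrices $(A,B)$ of norm less than $\delta$. Taken over all state dimensions, the worst case has the following orders as $\delta\to0$.

- For Riccati inequalities with at least one input, the order is $\delta^{-2}$.
- For Lyapunov inequalities $A^TP+PA<M$, where $M$ may be indefinite, the order is $\delta^{-5/2}$. A normalized dual residual $\epsilon$ therefore guarantees a real backward error of order $\epsilon^{2/5}$, and no better.
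- For the Lyapunov equation $A^TP+PA+I=0$ with $A$ stable, the order is $\delta^{-2}\log(1/\delta)$. Here $\delta$ can be taken to be the real stability radius.

Each upper bound is matched, up to an absolute constant, by an explicit family of systems.

## 1 Introduction

Vandenberghe and Balakrishnan [12] (see also [1]) prove the Kalman-Yakubovich-Popov (KYP) lemma from a theorem of alternatives, with no assumptions on the data. They factor a dual matrix, obtain a skew-symmetric matrix as in Rantzer's proof [9], and read a violating frequency from its eigenvalues. The argument needs the dual equality constraint to hold exactly, whereas a numerical method satisfies it only approximately.

For a general conic problem, an approximate dual solution shows that primal solutions must be large [11], and that a nearby conic problem is infeasible [10]. However, that nearby problem need not be the KYP inequality of any system. We ask how far one must move the real system matrices themselves.

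The closest earlier work concerns a stable matrix $A$ with $\|A\|\le1$ and the solution $P_0$ of $A^TP_0+P_0A+I=0$. The norm of $P_0$ governs the sensitivity of this equation [4], and relations between condition numbers and the distance to instability are studied in [3]. Let $r_{\mathbf R}\ge r_{\mathbf C}$ be the real and complex stability radii. Then $\|P_0\|\ge1/(2r_{\mathbf R})$ [7], and Parseval's identity gives the standard bound $\|P_0\|=O(r_{\mathbf C}^{-2})$. There is a formula for $r_{\mathbf R}$ [8], but the ratio $r_{\mathbf R}/r_{\mathbf C}$ is unbounded [5], so the upper bound does not carry over to the real radius. We show that it is in fact false for the real radius, by exactly a logarithm, and that it fails by a power when the right-hand side is indefinite. To our knowledge, sharp dimension-free bounds for real perturbations have not been given before.

## 2 Robust feasibility

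### 2.1 Definition

Let $A\in\mathbf R^{n\times n}$, $B\in\mathbf R^{n\times m}$ and $M=M^T\in\mathbf R^{n\times n}$. We consider the linear matrix inequality (LMI)

$$\begin{bmatrix}A^TP+PA-M&PB\\B^TP&-I\end{bmatrix}<0\tag{1}$$

in the real variable $P=P^T$. We allow $m=0$, in which case (1) is the Lyapunov inequality $A^TP+PA<M$. We write $\Theta=\mathbf{diag}(M,I)$, and let $p^\star$ be the infimum of $\|P\|$ over the solutions of (1). Norms are Euclidean or spectral, except for the trace norm $\|\cdot\|_1$.

We use two facts from [12, theorems 1 and 3].

- A strict LMI $F_0+\sum_ix_iF_i>0$ is infeasible exactly when some nonzero $Z\ge0$ satisfies $\mathbf{Tr}\,F_0Z\le0$ and $\mathbf{Tr}\,F_iZ=0$ for all $i\geq 1$.
- The LMI (1) is feasible exactly when, for all real $\omega$ and complex $u,v$,

$$(j\omega I-A)u=Bv,\quad(u,v)\ne0\quad\Longrightarrow\quad v^*v+u^*Mu>0.\tag{2}$$

The data are *normalized* if $\|[A\ \ B]\|\le1$ and $\|M\|\le1$. They are *$\delta$-robust* if (1) is feasible whenever $[A\ \ B]$ is replaced by $[A\ \ B]+\Delta$, with $\Delta$ real and $\|\Delta\|<\delta$. The solution $P$ may depend on $\Delta$.

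The *residual* of a real symmetric matrix $Z$, partitioned as in (1), is

$$\mathcal R(Z)=AZ_{11}+Z_{11}A^T+BZ_{12}^T+Z_{12}B^T.$$

We call $Z$ an *$\epsilon$-certificate* if

$$Z\ge0,\qquad\mathbf{Tr}\,\Theta Z\le-1,\qquad\|\mathcal R(Z)\|_1\le\epsilon.$$

The inner product of such a $Z$ with (1) gives $0\ge\mathbf{Tr}\,P\mathcal R(Z)+1$. An $\epsilon$-certificate therefore proves that

$$p^\star\ge1/\epsilon.\tag{3}$$

### 2.2 Main results

**Theorem 1** *Suppose the data are normalized and $\delta$-robust, with $0<\delta\le1$.*

*(a) If $m\ge1$, then $p^\star\le640\,\delta^{-2}$.*

*(b) If $m=0$, then $p^\star\le64\,\delta^{-5/2}$.*

*(c) If $m=0$, $A$ is stable and $M\le0$, then $p^\star\le150\,\delta^{-2}\log(4/\delta)$.*

**Theorem 2** *There is an absolute constant $c>0$ with the following property. In each case of theorem 1, and for every sufficiently small $\delta$, there are normalized $\delta$-robust data that have an $\epsilon$-certificate with $1/\epsilon$ at least $c$ times the stated bound. By (3), $p^\star$ is at least as large.*

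*These data remain feasible if, in addition, $M$ is perturbed by a real symmetric matrix of norm less than $\delta$. In (a), any $m\ge1$ can be prescribed. In (a) and (b), $n=O(\log(1/\delta))$. In (c), $M=-I$ and $n=O(\delta^{-1/2})$.*

Combining the two theorems with (3) gives an approximate theorem of alternatives.

**Corollary 1** *Suppose normalized data have an $\epsilon$-certificate with $0<\epsilon\le1/676$. Then (2) fails after some real perturbation of $[A\ \ B]$ of norm less than $26\,\epsilon^{1/2}$ if $m\ge1$, and less than $6\,\epsilon^{2/5}$ if $m=0$. Among bounds independent of $n$, both are optimal up to a constant factor as $\epsilon\to0$.*

We prove theorem 1 in §3 and theorem 2 in §4.

## 3 Upper bounds

Define $F(\omega)=[\,j\omega I-A\ \ {-B}\,]$. The equation in (2) then reads $F(\omega)x=0$, where $x=(u,v)$.

### 3.1 From a dual matrix to a frequency

The first lemma bounds $p^\star$ by the integral of a frequency-dependent multiplier. Using its maximum instead would lose the sharp exponents.

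**Lemma 1** *Suppose $\tau\ge0$ is integrable and, for almost all $\omega$,*

$$x^*\Theta x+\tau(\omega)\|F(\omega)x\|^2\ge0\quad\text{for all }x\in\mathbf C^{n+m}.\tag{4}$$

*Let $\lambda=\frac1\pi\int_{-\infty}^\infty\tau(\omega)\,d\omega$. Then every $Z\ge0$ satisfies*

$$\mathbf{Tr}\,\Theta Z\ge-\lambda\|\mathcal R(Z)\|_1.\tag{5}$$

*If (1) is feasible, then $p^\star\le\lambda$.*

We start from the factorization used in [12]. By continuity we may assume $Z_{11}>0$. Put $U=Z_{11}^{1/2}$ and $V=Z_{12}^TU^{-1}$. Replacing $Z_{22}$ by $VV^T\le Z_{22}$ leaves the residual unchanged and does not increase $\mathbf{Tr}\,\Theta Z$. We may therefore assume

$$Z=XX^T,\qquad X=\begin{bmatrix}U\\V\end{bmatrix}.$$

Fix $\eta>0$, and write $\mathcal R(Z)=R_+-R_-$ with $R_\pm>0$ and $\mathbf{Tr}(R_++R_-)\le\|\mathcal R(Z)\|_1+\eta$. Define

$$K=U^{-1}(AU+BV),\qquad C_\pm=U^{-1}R_\pm^{1/2},\qquad C=[C_+\ \ C_-].$$

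Then $K+K^T=C_+C_+^T-C_-C_-^T$. For an exact certificate $K$ is skew-symmetric, and one would now diagonalize it. We damp it instead.

The matrix $K_0=K-C_+C_+^T$ satisfies $K_0+K_0^T=-CC^T<0$. It is therefore stable, and the controllability Gramian of $(K_0,C)$ is $I$. In terms of $Q(\omega)=(j\omega I-K_0)^{-1}C$, this means

$$\frac1{2\pi}\int_{-\infty}^\infty QQ^*\,d\omega=I.\tag{6}$$

Moreover $C^TQ+Q^*C=Q^*CC^TQ$, so $W=I-C^TQ$ is unitary. (This is the usual all-pass construction; see [2].) We have

$$F(\omega)XQ=U(j\omega I-K)Q=U(C-C_+C_+^TQ)=R_+^{1/2}[I\ \ 0]\,W+R_-^{1/2}[0\ \ I].$$

At every frequency, the squared Frobenius norm of this matrix is at most $2\,\mathbf{Tr}(R_++R_-)$. Apply (4) to each column of $XQ(\omega)$, sum over the columns, and integrate using (6). The result is

$$\mathbf{Tr}\,\Theta Z\ge-\lambda(\|\mathcal R(Z)\|_1+\eta).$$

Letting $\eta\to0$ proves (5).

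For the last statement, consider (1) with right-hand side $\eta I$, together with $-(\lambda+\eta)I<P<(\lambda+\eta)I$. If these inequalities were infeasible, there would exist $Z,Y_1,Y_2\ge0$, not all zero, with $\mathcal R(Z)=Y_2-Y_1$ and

$$\mathbf{Tr}\,(\Theta+\eta I)Z+(\lambda+\eta)\mathbf{Tr}(Y_1+Y_2)\le0.$$

This contradicts (5). Letting $\eta\to0$, we obtain by compactness a solution of the nonstrict form of (1) with $\|P\|\le\lambda$. Convex combinations with a strict solution show that $p^\star\le\lambda$.

### 3.2 Real perturbations

**Lemma 2** *Suppose the data are normalized and $\delta$-robust, with $0<\delta\le1$. Then (4) holds with*

$$\tau(\omega)=\frac{50}{\delta^2\max\{\delta,\omega^2\}}.\tag{7}$$

*If $m\ge1$, it also holds with*

$$\tau(\omega)=\frac2{\delta^2}\min\left\{25^{4/3}y^{-2/3},\ y^{-2}\right\},\qquad y=|\omega|/5.\tag{8}$$

The integrals of (7) and (8) are $200\,\delta^{-5/2}$ and $2000\,\delta^{-2}$. Parts (a) and (b) of theorem 1 therefore follow from the two lemmas.

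To prove lemma 2, fix $\omega$ and write $F=F(\omega)$, $G=[A\ \ B]$, $E=[I\ \ 0]$. We need only consider vectors $x$ with $\theta=-x^*\Theta x>0$. After multiplying $x$ by a complex scalar, we can write

$$x=a+jb,\qquad a^Tb=0,\qquad\|b\|\le\|a\|=1,$$

with $a,b$ real. Then $\theta\le2$. The real and imaginary parts of $r=Fx$ are

$$r_1=-\omega Eb-Ga,\qquad r_2=\omega Ea-Gb.$$

Set $\rho=\|r\|/\delta$, which is positive by (2). We must show that $\theta/\rho^2\le\delta^2\tau(\omega)$.

We use robustness in the following form. If $x'\ne0$, $x'^*\Theta x'\le0$, and a real $\Delta$ satisfies $\Delta x'=Fx'$, then (2) fails for $G+\Delta$, so $\|\Delta\|\ge\delta$. If $b\neq0$, we can take $x'=x$ and $\Delta=r_1a^T+r_2b^T/\|b\|^2$, which has norm at most $\|r\|/\|b\|$. Hence

$$\|b\|\le\rho.\tag{9}$$

*High frequencies.* We claim that

$$\rho\ge|\omega|/5.\tag{10}$$

Since $\theta>0$ and $\|M\|\le1$, we have $\|Ex\|^2\ge\|x\|^2/2$. For $|\omega|\ge2$ this gives $\rho\geq\|r\|\ge|\omega|/\sqrt2-1\ge|\omega|/5$.

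For $|\omega|\le2$ we may assume $\rho\le1/2$. Then $\|Ea\|^2\ge(1-\|b\|^2)/2\ge3/8$. The formula for $r_2$ gives $0.6|\omega|\le\delta\rho+\|b\|\le2\rho$, which proves (10). In particular, $\theta/\rho^2\le50/\omega^2$.

*Low frequencies.* If $a^T\Theta a>0$, then $\theta\le\|b\|^2\le\rho^2$. Otherwise the perturbation $-Gaa^T$ makes (2) fail at frequency zero, so

$$\delta\le\|Ga\|\le\rho(\delta+|\omega|).$$

In both cases $\theta/\rho^2\le8/\delta$ when $|\omega|\le\sqrt\delta$. This proves (7).

*The effect of an input.* Let $m\ge1$ and $\alpha=\sqrt{\theta/2}\le1$. We will show that $\rho>\alpha^{3/2}/25$. This gives $\theta\le2(25\rho)^{4/3}$, and (8) then follows from (10).

Suppose instead that $\rho\le\alpha^{3/2}/25$. Let $\mathcal H=\{d\in\mathbf C^{n+m}\mid a^Td=0\}$. If $d\in\mathcal H$ and $\|d\|\le\alpha$, then for one choice of sign the vector $x'=x\pm d$ satisfies $x'^*\Theta x'\le-2\alpha^2+\alpha^2<0$.

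Write $x'=a+a'+jb'$ and $Fx'=r_1'+jr_2'$ in real and imaginary parts. The vectors $a',b'$ are orthogonal to $a$, and $\|a'\|\le1$. If $b'\ne0$, the real matrix

$$\Delta=\frac{r_2'b'^T}{\|b'\|^2}+\left(r_1'-\frac{b'^Ta'}{\|b'\|^2}\,r_2'\right)a^T$$

maps $x'$ to $Fx'$. Therefore

$$\delta\le\|r_1'\|+2\|r_2'\|/\|b'\|.\tag{11}$$

We contradict (11) in each of two cases.

First, suppose some nonzero $d\in\mathcal H$ has $\|Fd\|\le\delta\|d\|/5$. Scale it so that $\|d\|=\alpha$ and $\|\mathbf{Im}\,d\|\ge\alpha/\sqrt2$. Then $\|Fx'\|\le0.24\,\delta\alpha$ and $\|b'\|\ge\alpha/\sqrt2-\rho\ge2\alpha/3$. The right-hand side of (11) is at most $0.96\,\delta$, a contradiction.

Otherwise $F$ is injective on $\mathcal H$. Since $\dim\mathcal H=n+m-1\ge n$, it maps $\mathcal H$ onto $\mathbf C^n$. Hence there is an $e\in\mathcal H$ with $Fe=r_2$ and $\|e\|\le5\rho$. The real matrix $r_1a^T$ has norm less than $\delta$ and maps $x-je$ to $F(x-je)=r_1$. By robustness,

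$$0<(x-je)^*\Theta(x-je)\le-2\alpha^2+2\|\mathbf{Im}\,e\|+2\|b\|\|e\|+\|e\|^2.$$

The last two terms sum to at most $35\rho^2$, so $\|\mathbf{Im}\,e\|\ge0.9\,\alpha^2$.

Now take $d=\alpha e/(5\rho)$. Since $Fd$ is real, we have

$$r_2'=r_2,\qquad\|r_1'\|\le0.24\,\delta,\qquad\|b'\|\ge\frac{0.9\,\alpha^3}{5\rho}-\rho\ge100\rho.$$

The right-hand side of (11) is at most $0.26\,\delta$. This contradiction completes the proof of lemma 2.

### 3.3 The stable Lyapunov equation

We now prove part (c) of theorem 1. When $m=0$ and $M\le0$, condition (2) says that $A$ has no imaginary eigenvalues. By continuity, $A+\Delta$ is stable for every real $\Delta$ with $\|\Delta\|<\delta$. Since $M\ge-I$, it suffices to treat $M=-I$. Then $p^\star=\|P_0\|$, and for some real unit vector $b$,

$$\delta^2p^\star=\frac1{2\pi}\int_{-\infty}^\infty\|f(j\omega)\|^2d\omega,\qquad f(s)=\delta(sI-A)^{-1}b.$$

From (4) and (7),

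$$\|f(j\omega)\|^2\le50/\max\{\delta,\omega^2\}.\tag{12}$$

We next use analyticity to show that (12) cannot be tight at most frequencies. The argument combines the distance formula for real rank-one perturbations [5], the slit plane familiar from gain margin problems [6], and an identity used in the classical theory of conjugate functions.

For $\mathbf{Re}\,s\ge0$, write $f(s)=f_1+jf_2$ with $f_1,f_2$ real, and let $f_\perp$ be the component of $f_1$ orthogonal to $f_2$. If $f_\perp\ne0$, then $A+\delta bf_\perp^T/\|f_\perp\|^2$ has the eigenvalue $s$, with eigenvector $f(s)$. Hence $\|f_\perp\|\le1$. This has two consequences.

- If $f^Tf$ is real, then $f_1^Tf_2=0$, so $f^Tf\le1$. The principal root $g=(2-f^Tf)^{1/2}$ is therefore analytic and bounded on the closed right half-plane, with $\mathbf{Re}\,g>0$. For real $t>0$ we have $\|f(t)\|\le1$ and $g(t)\le\sqrt2$.
- We have $\|f\|^4-|f^Tf|^2=4\|f_\perp\|^2\|f_2\|^2\le4\|f\|^2$, so $\|f\|^2\le|f^Tf|+4$.

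Using $|g|^2=2(\mathbf{Re}\,g)^2-\mathbf{Re}(g^2)$ and $|g|\le\sqrt2+\|f\|$, we obtain

$$\|f\|^2\le4+\mathbf{Re}(f^Tf)+2(\sqrt2+\|f\|)\,\mathbf{Re}\,g.\tag{13}$$

Let $k_t(\omega)=t/(\pi(t^2+\omega^2))$ be the Poisson kernel. From (12),

$$\|f(j\omega)\|\,k_1(\omega)\le36\int_{\sqrt\delta}^2k_t(\omega)\,\frac{dt}t.$$

To verify this for $|\omega|\le1$, restrict the integral to $[t_0,2t_0]$, where $t_0=\max\{\sqrt\delta,|\omega|\}$. For $|\omega|\ge1$, restrict it to $[1,2]$.

Multiply (13) by $k_1$ and integrate over the imaginary axis. Poisson's formula gives $\int\mathbf{Re}(f^Tf)\,k_1\,d\omega\le1$ and $\int(\mathbf{Re}\,g)\,k_t\,d\omega\le\sqrt2$. Thus

$$\int_{-\infty}^\infty\|f\|^2k_1\,d\omega\le9+51\log(4/\delta).$$

Finally, $5\pi k_1\ge1$ for $|\omega|\le2$, and $\|f(j\omega)\|\le1/(|\omega|-1)$ for $|\omega|\ge2$. Hence

$$\delta^2p^\star\le\tfrac52\left(9+51\log(4/\delta)\right)+1/\pi\le150\log(4/\delta).$$

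**Remarks:**

- After scaling, (4) and (7) with $M=-I$ show that every real stable matrix satisfies
$$r_{\mathbf C}\ge\frac{r_{\mathbf R}^{3/2}}{8\,\|A\|^{1/2}}.$$
- The exponent $3/2$ is optimal. For small $t>0$, the matrix $\begin{bmatrix}-t&1\\-t&-t\end{bmatrix}$ keeps a negative trace and a positive determinant under real perturbations of norm at most $t/2$. Evaluating its resolvent at $j\sqrt t$ gives $r_{\mathbf C}\le3t^{3/2}$.

## 4 Lower bounds

In each example we find an exponentially decaying solution of $\dot x=Ax$ with $\|x(0)\|=1$, for which

$$\mathcal E=-\int_0^\infty x(t)^TMx(t)\,dt$$

is large and positive. Take $Z_{11}=\mathcal E^{-1}\int_0^\infty xx^Tdt$, and let the other blocks of $Z$ be zero. Then $\mathcal R(Z)=-x(0)x(0)^T/\mathcal E$, so $Z$ is a $(1/\mathcal E)$-certificate.

The examples are indexed by a large integer $L$, and $\|A\|$ and $\|M\|$ are bounded independently of $L$. Normalizing them changes only constant factors. The robustness levels we prove form geometric sequences in $L$, so they cover all small $\delta$.

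### 4.1 Riccati inequalities

Let $\lambda_1,\dots,\lambda_L$ be the Butterworth poles. They lie on the unit circle in the open left half-plane, and $\prod_i|j\omega-\lambda_i|^2=1+\omega^{2L}$. Let $\hat A$ be lower bidiagonal, with diagonal entries $\lambda_i$ and subdiagonal entries $6$. For $i\ge k$, the $(i,k)$ entry of its resolvent is

$$\frac16\prod_{l=k}^i\frac6{j\omega-\lambda_l}.$$

For $|\omega|\le2$, every factor has modulus at least $2$, and the product of all $L$ factors has modulus at most $6^L$. For $|\omega|\ge2$, every factor has modulus at most $6$. In both cases the entry is bounded by $6^{L-1}2^{-(L-i)-(k-1)}$, so the resolvent has norm at most $6^L$.

Let $A$ be the real $2L\times2L$ form of $\hat A$, which obeys the same resolvent bound. Take $B=0\in\mathbf R^{2L\times m}$ and $M=-I$. If $[A\ \ B]$ is perturbed by at most $6^{-L}/2$, the equation in (2) forces $\|u\|\le\|(u,v)\|/2$. Then (2) holds, even if $M$ is also perturbed by a matrix of norm at most one.

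For the trajectory that starts at the first unit vector, the $(L,1)$ entry gives $\mathcal E\ge36^{L-1}/(2\pi)$. This proves case (a) of theorem 2.

### 4.2 An amplifier with little phase lag

The remaining examples need a large gain built from bounded coefficients. Define

$$\phi(s)=1-\frac{s^2}{(1+s)^2},\qquad A_1=\begin{bmatrix}-1&0\\1&-1\end{bmatrix},\quad b_1=\begin{bmatrix}1\\0\end{bmatrix},\quad c_1=\begin{bmatrix}8\\-4\end{bmatrix}.$$

The system $(A_1,b_1,c_1^T)$ has transfer function $4\phi$. On the imaginary axis, $|\phi|^2\le4/3$ and $|\phi-1|\le\omega^2$.

Let $(A_\ell,b_\ell,c_\ell^T)$ be the series connection of $\ell$ copies. It is stable, its matrices are bounded independently of $\ell$, and $\|b_\ell\|=1$. Write $R_\ell(\omega)=(j\omega I-A_\ell)^{-1}$.

**Lemma 3** *For all $\omega$, $\|R_\ell(\omega)\|=O(4^\ell(4/3)^{\ell/2})$. For $|\omega|\le1/\ell$,*

$$\phi(j\omega)^\ell=1+O(|\omega|),\qquad\|R_\ell(\omega)\|=O(4^\ell),\qquad\|R_\ell(\omega)-R_\ell(0)\|=O(4^\ell|\omega|).$$

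*The implied constants are absolute.*

The matrix $R_\ell$ is block lower triangular Toeplitz. Its diagonal blocks are $R_1$, and its $i$th subdiagonal blocks are $(4\phi)^{i-1}R_1b_1c_1^TR_1$. For $i\le\ell$ and $|\omega|\le1/\ell$, we have $|\phi^i-1|\le e^{\ell\omega^2}-1\le2|\omega|$. Also, $R_1$ is bounded and $R_1(\omega)=R_1(0)+O(|\omega|)$. Summing over the block diagonals proves the lemma.

Since $R_\ell(0)$ is real, it follows that for $|\omega|\le1/\ell$ and every complex vector $w$,

$$\|\mathbf{Im}(R_\ell(\omega)w)\|=O\left(4^\ell\left(\|\mathbf{Im}\,w\|+|\omega|\,\|w\|\right)\right).\tag{14}$$

### 4.3 The exponent 5/2

The idea is to make approximate eigenvectors that violate (2) nearly real, while the forcing needed to sustain them is out of phase. A real perturbation produces such forcing inefficiently.

*The system.* For $0<\zeta\le1$, define

$$h(s)=\frac1{s^2+\zeta s+1}-\frac s{(s+3)^3},\qquad J=\frac1{2\pi}\int_{-\infty}^\infty\left((1-\nu^2)^2-\tfrac14\right)|h(j\nu)|^2d\nu.$$

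We have $h(s)=O(s^{-3})$ at infinity. For $0<\nu<\sqrt3$, the first fraction in $h(j\nu)$ has negative imaginary part, and the second has argument $\pi/2-3\arctan(\nu/3)\in(0,\pi/2)$. Hence

$$\mathbf{Im}\,h(j\nu)<0\qquad(0<\nu<\sqrt3).\tag{15}$$

The positive part of the integrand of $J$ is $O(1/(1+\nu^2))$, uniformly in $\zeta$. The integral of its negative part diverges as $\zeta\to0$. We fix $\zeta$ so that $J<0$, and let $(A_0,b_0,c_0^T)$ be a real stable realization of the strictly proper function $s^2h(s)$.

Put $\beta=4^{-L}$. The state is $x=(x_1,x_2,x_3,q,p)$, with $q$ and $p$ scalar, and $A$ is defined by

$$\begin{aligned}
\dot x_1&=A_{2L}x_1,&y_1&=c_{2L}^Tx_1,\\
\dot x_2&=\beta(A_0x_2+b_0y_1),&y_2&=c_0^Tx_2,\\
\dot x_3&=A_Lx_3+b_Ly_2,&z&=c_L^Tx_3,\\
\dot q&=p,\qquad\dot p=\beta^2z.
\end{aligned}$$

We define $M$ by

$$x^TMx=(z+q)^2-\tfrac14q^2+\kappa\|x\|^2,$$

where $\kappa>0$ is a constant chosen below. We will show that $\mathcal E$ is at least a constant times $\beta^{-5}$, and that the data are $\eta\beta^2$-robust for a constant $\eta>0$.

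*The certificate.* Start from $x_1(0)=b_{2L}$, with all other states zero. The Laplace transforms of the last signals are

$$\hat q(s)=\beta^{-3}\phi(s)^{3L}h(s/\beta),\qquad\hat p=s\hat q,\qquad\hat z=(s/\beta)^2\hat q.$$

All components of $\hat x$ are stable and strictly proper, so $x(t)$ decays exponentially. By Parseval's identity,

$$\beta^5\int_0^\infty\left((z+q)^2-\tfrac14q^2\right)dt=\frac1{2\pi}\int_{-\infty}^\infty|\phi(j\beta\nu)|^{6L}\left((1-\nu^2)^2-\tfrac14\right)|h(j\nu)|^2d\nu.$$

For $|\beta\nu|\le1/(3L)$, the factor $|\phi|^{6L}$ is bounded and tends pointwise to one. The remaining frequencies contribute $O((4/3)^{3L}L\beta)$, which tends to zero. The right-hand side therefore tends to $J<0$.

We also have $\int_0^\infty\|x\|^2dt=O(\beta^{-5})$. For $x_3$, $q$ and $p$, this follows from lemma 3 and the same splitting of the frequency axis. The contribution of $x_1$ and $x_2$ is $O(\beta^{-4}(4/3)^{2L})=o(\beta^{-5})$. We can thus fix $\kappa>0$ so that, for all large $L$,

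$$\mathcal E\ge\tfrac12|J|\,\beta^{-5}.$$

*Robustness.* Let $\Delta$ be real with $\|\Delta\|\le\eta\beta^2$, and let $M$ be perturbed by at most $\kappa/2$. Suppose (2) fails for the perturbed data, at a vector $x$ and a frequency $\omega$. By conjugation we may take $\omega\ge0$. In what follows, implied constants are independent of $L$ and of $\eta\le1$.

The failure of (2) gives $|z+q|^2+\kappa\|x\|^2/2\le|q|^2/4$. We can therefore scale $x$ so that

$$q=1,\qquad|z+1|\le1/2,\qquad\|x\|=O(1).$$

Let $w=\Delta x$ and $\gamma=\|\mathbf{Im}\,x\|$. Then $j\omega x=Ax+w$ and $\omega=O(1)$. Because $\Delta$ is real,

$$\|w\|=O(\eta\beta^2),\qquad\|\mathbf{Im}\,w\|\le\eta\beta^2\gamma.$$

We partition $w$ like $x$ and work backward through the system.

The last two equations give $p=j\omega-w_q$ and $-\omega^2=\beta^2z+w_p+j\omega w_q$. Thus $\nu=\omega/\beta$ satisfies $z=-\nu^2+O(\eta)$, and for small $\eta$ we have $\nu\in[1/2,\sqrt2]$. Taking imaginary parts in the second equation, we conclude that

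$$p=O(\beta),\qquad\mathbf{Im}\,z=O(\eta(\gamma+\beta)).$$

Next, $x_3=R_L(\omega)(b_Ly_2+w_3)$. By lemma 3, $z=\beta^{-1}(1+O(\beta))y_2+O(\eta\beta)$. Hence

$$y_2=\beta z+O(\beta^2),\qquad x_3=z\,\beta R_L(0)b_L+O(\beta).$$

The vector $\beta R_L(0)b_L$ is real and bounded, so $\|\mathbf{Im}\,x_3\|=O(\beta+\eta\gamma)$.

The equation for $x_2$ gives $x_2=(j\nu I-A_0)^{-1}(b_0y_1+w_2/\beta)$, and so $y_2=-\nu^2h(j\nu)y_1+O(\eta\beta)$. By (15), $h(j\nu)$ is bounded away from zero for $\nu\in[1/2,\sqrt2]$. Therefore

$$y_1=\frac\beta{h(j\nu)}+O(\eta\beta+\beta^2),\qquad x_2=O(\beta).\tag{16}$$

Finally, $x_1=R_{2L}(\omega)w_1$, and (14) gives

$$\|\mathbf{Im}\,x_1\|=O(\eta(\gamma+\beta)).\tag{17}$$

Adding the estimates for all components gives $\gamma=O(\beta+\eta\gamma)$, so $\gamma=O(\beta)$ for small $\eta$. Then (17) gives $\mathbf{Im}\,y_1=O(\eta\beta)$, and (16) implies

$$\mathbf{Im}\,\frac1{h(j\nu)}=O(\eta+\beta).$$

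By (15), the left-hand side is bounded away from zero on $[1/2,\sqrt2]$. For a small fixed $\eta$ and all large $L$, this is a contradiction. Case (b) of theorem 2 follows.

**Remarks:**

- The matrix $A$ can be made stable by subtracting a sufficiently small multiple of $I$. This changes $\mathcal E$ and the robustness level by arbitrarily little. The hypothesis $M\le0$ in theorem 1(c) therefore cannot be dropped.
- Appending $B=0$ gives a Riccati inequality with the same $p^\star$. Thus theorem 1(a) becomes false if robustness is required only with respect to $A$ and $M$.

### 4.4 The logarithm

Let $N=16^L$, $\mu=N^{-2}$ and $M=-I$. We let one amplifier drive $N$ lightly damped oscillators:

$$\dot x_1=A_Lx_1,\qquad z=4^{-L}c_L^Tx_1,$$

$$\dot q_k=p_k,\qquad\dot p_k=-k\mu q_k-\mu p_k+z,\qquad k=1,\dots,N.$$

The matrix $A$ is stable, and its norm is bounded because $4^{-L}\sqrt N=1$.

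*The certificate.* Start from $x_1(0)=b_L$ and $q(0)=p(0)=0$. Then $\hat q_k(s)=\phi(s)^L/(s^2+\mu s+k\mu)$. On the interval $|\omega-\sqrt{k\mu}|\le\mu$, the denominator has modulus at most $5\mu\sqrt{k\mu}$, and for large $L$ the numerator has modulus at least $1/2$. Therefore

$$\mathcal E\ge\frac1{2\pi}\sum_{k=1}^N\frac1{50k\mu^2}\ge\frac{\log(1/\mu)}{200\pi\mu^2}.$$

*Robustness.* Suppose $(A+\Delta)x=j\omega x$, where $\|x\|=1$, $\Delta$ is real and $\|\Delta\|\le\eta\mu$. As before, put $w=\Delta x$ and note that $\omega=O(1)$. We have $x_1=R_L(\omega)w_1$, $p=j\omega q-w_q$, and

$$(k\mu-\omega^2+j\omega\mu)q_k=z+\tilde w_k,\qquad\tilde w=w_p+(j\omega+\mu)w_q.\tag{18}$$

If $|\omega|>1/L$, the coefficients on the left have modulus at least $1/(2L^2)$ for large $L$. Lemma 3 then gives $\|x\|=O(L^25^L\mu)$, which is impossible. Hence $|\omega|\le1/L$, and

$$z=O(\eta\mu),\qquad\|\tilde w\|=O(\eta\mu),\qquad\|x_1\|=O(\eta).$$

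Choose $l\in\{1,\dots,N\}$ to minimize $|l\mu-\omega^2|$. For $k\ne l$ we have $|k\mu-\omega^2|\ge|k-l|\mu/2$. Let $q'$ be $q$ with its $l$th entry removed. Since $\sum_{k\neq l}|k-l|^{-2}$ is bounded, (18) gives $\|q'\|=O(\eta)$.

For small $\eta$, it follows that $|q_l|$ is bounded below by a positive constant. We rotate the phase of $x$ so that $q_l>0$. Equation (18) with $k=l$ gives $l\mu-\omega^2=O(\eta\mu)$, so $\omega\ne0$.

Now let $\gamma=\|\mathbf{Im}\,x\|$ and $\sigma=\eta(\gamma+|\omega|)$. From $\|\mathbf{Im}\,w\|\le\eta\mu\gamma$ and (14),

$$\|\mathbf{Im}\,\tilde w\|=O(\mu\sigma),\qquad\mathbf{Im}\,z=O(\mu\sigma),\qquad\|\mathbf{Im}\,x_1\|=O(\sigma).$$

The imaginary parts of (18) for $k\ne l$ give $\|\mathbf{Im}\,q'\|=O(\sigma)$. Also $\|\mathbf{Im}\,p\|\le|\omega|+\eta\mu\gamma$. Thus $\gamma=O(|\omega|+\eta\gamma)$, and so $\gamma=O(|\omega|)$.

The imaginary part of (18) for $k=l$ now reads

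$$\omega\mu q_l=O(\eta\mu|\omega|),$$

which is impossible for a small fixed $\eta$. Hence $A+\Delta$ has no imaginary eigenvalues, and (2) holds for every $M$. This completes the proof of theorem 2.

## 5 Conclusions and implications for computation

We have extended the duality proof of the KYP lemma to dual matrices with a residual, and shown that the resulting dimension-free bounds are sharp up to constants. For normalized data, they have the following consequences.

- An approximate infeasibility report from a solver is a statement about a nearby real system. For a Riccati inequality, with both $A$ and $B$ allowed to move, about half of the digits of the residual carry over to the system matrices. For a Lyapunov inequality with indefinite $M$, only two fifths do in the worst case. No postprocessing can improve this, because in the example of §4.3 no real infeasible problem is closer by more than a constant factor.

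- A norm bound on $P$ is sometimes added to make the feasible set bounded. Any radius larger than the one in theorem 1 retains a solution of every $\delta$-robust problem. By theorem 2, a radius that depends only on $\delta$ cannot be of smaller order.

We have not optimized the constants, nor determined the best exponents for a fixed state dimension. For $m=0$, $M=-I$ and $A$ not necessarily stable, our results place the worst case between $\delta^{-2}\log(1/\delta)$ and $\delta^{-5/2}$, and we leave its exact order open.

## References

[1] V. Balakrishnan and L. Vandenberghe. Semidefinite programming duality and linear time-invariant systems. *IEEE Trans. Aut. Control*, 48(1):30–41, 2003.

[2] K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L_\infty$-error bounds. *Int. J. Control*, 39(6):1115–1193, 1984.

[3] C. He. On the distance to uncontrollability and the distance to instability and their relation to some condition numbers in control. *Numerische Mathematik*, 76:463–477, 1997.

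[4] G. Hewer and C. Kenney. The sensitivity of the stable Lyapunov equation. *SIAM J. Control and Optimization*, 26(2):321–344, 1988.

[5] D. Hinrichsen and A. J. Pritchard. *Mathematical Systems Theory I*. Springer, 2005.

[6] P. P. Khargonekar and A. Tannenbaum. Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Trans. Aut. Control*, 30(10):1005–1013, 1985.

[7] R. V. Patel and M. Toda. Quantitative measures of robustness for multivariable systems. In *Proc. Joint Automatic Control Conference*, 1980.

[8] L. Qiu, B. Bernhardsson, A. Rantzer, E. J. Davison, P. M. Young, and J. C. Doyle. A formula for computation of the real stability radius. *Automatica*, 31(6):879–890, 1995.

[9] A. Rantzer. On the Kalman-Yakubovich-Popov lemma. *Systems and Control Letters*, 28(1):7–10, 1996.

[10] J. Renegar. Some perturbation theory for linear programming. *Mathematical Programming*, 65:73–91, 1994.

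[11] M. J. Todd and Y. Ye. Approximate Farkas lemmas and stopping rules for iterative infeasible-point algorithms for linear programming. *Mathematical Programming*, 81:1–21, 1998.

[12] L. Vandenberghe and V. Balakrishnan. Semidefinite programming duality and linear system theory: connections and implications for computation. In *Proc. IEEE Conf. on Decision and Control*, 1999.
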